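# StairCore: Tight Limits on Reusing History to Compress Gaussian Gradients with Kronecker Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

StructMuon compresses a matrix gradient to a square core in bases derived from earlier messages. How much can any method gain from such history? We answer this for independent, centered Gaussian $n\times n$ gradients with a fixed, unknown Kronecker covariance. For all eigenvalue bounds, all payloads of at least $n$ numbers, and every number $t\ge2$ of earlier rounds, we determine the minimax squared reconstruction error up to absolute constants in error and payload. The lower bound allows adaptive linear measurements, arbitrary bits and arbitrary decoding. The upper bound is attained by StairCore, an orthogonal projection onto a staircase of coefficients whose bases are rebuilt locally from past messages. For eigenvalues $i^{-p}$ with $p>1$ and payload of order $qn\ll n^2$, the optimal error is of order $(q^2t)^{1-p}+(qn)^{1-p}\ln^p(n/q)$. A square core with a sparse residual cannot beat $(qn)^{(1-p)/2}$, whatever history it uses. With a long history, the core's error can therefore be squared, up to a logarithmic factor, and no protocol does better.

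## 1 Introduction

Data-parallel training with Muon (Jordan et al., 2024) exchanges matrix gradients in every round. PowerSGD (Vogels et al., 2019) spends about $qn$ numbers on rank-$q$ factors. StructMuon (Anonymous, 2026) spends the same payload on an $r\times r$ core, with $r\approx\sqrt{qn}$, and adds a Top-$k$ residual. It can afford the larger rank because all workers derive the bases from the shared momentum.

Corollary 2 of that paper shows that the core beats the best rank-$q$ approximation when the input has the momentum's polar factor and condition number below $\sqrt{r/q}$. This leaves the value of history undetermined. Is the square core the right use of shared bases, and how small could the error be if history were used optimally?

We study these questions for centered Gaussian gradients with a fixed Kronecker covariance, the covariance structure used by K-FAC (Martens & Grosse, 2015). Two costs determine the answer. Even with known bases, only $qn$ coefficients fit in a message. The bases must also be learned, and $t$ earlier messages reveal only about $qt$ directions. We show that the optimal error is the sum of these costs.

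Within this model, our contributions are as follows.

- **A lower bound on the value of history.** Theorem 1 holds for every protocol built from adaptive linear measurements and bits, and for all eigenvalue bounds.
- **A matching construction.** After two rounds, StairCore attains this bound up to absolute constants in error and payload (Theorem 2). It needs no SVD.
- **The limit of square cores.** Given uncompressed momentum and randomized row sampling, StructMuon's basis rule is optimal for square cores up to constants in rank and error (Theorem 3). The remaining loss comes from the square shape.
- **Sharp rates for power laws.** For eigenvalues $i^{-p}$ with $p>1$, the best core beats rank-$q$ approximation in Frobenius norm only up to $q\asymp n^{1/3}$. In the nuclear norm, it matches the long-history optimum for $3/2<p<2$ and is polynomially worse for $p>2$ (Theorem 4).

All results concern reconstruction error at a given payload. We do not claim an improved iteration complexity.

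## 2 Related Work

TSR-Adam (Dang et al., 2026) also synchronizes a square core, and refreshes its bases with separate sketches. PowerSGD+ (Xie et al., 2025) uses periodic SVDs to obtain worst-case contraction. Edin et al. (2026) compute when reusing a transmitted basis pays for itself. GeoFP8 (Wang et al., 2026) quantizes gradients in K-FAC coordinates.

For known covariance, the relevant ideas are classical. Gaussian vectors are coded in their eigenbasis (Huang & Schultheiss, 1963), and adaptive linear measurements do not improve on fixed ones (Traub et al., 1988). Hyperbolic crosses, which go back to Babenko, outperform rectangles for product spectra (Dũng et al., 2018). Goyal et al. (2000) learn a transform from previously decoded data. Our construction combines these ideas with the Gaussian range finder of Halko et al. (2011) and the tangent-space projection of Koch & Lubich (2007).

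For unknown covariance, existing minimax bounds concern estimation of the covariance, from full matrix samples (Franks et al., 2021) or compressed vectors (Azizyan et al., 2015). Kacham & Woodruff (2023) bound adaptive sensing of a single low-rank matrix. To our knowledge, the joint dependence of reconstruction error on payload and history length is new.

## 3 The Proposed Algorithm

### 3.1 Staircase masks

A *staircase* is a set $\mathcal S\subseteq[n]^2$ that is closed under decreasing either coordinate. The *arms* of width $j$ are $\mathcal L_j=\{(k,l):\min(k,l)\le j\}$. The *dilation* of a set $\mathcal D$ is
$$\mathcal D^+=\{(i,j)\in[n]^2:(\lceil i/3\rceil,\lceil j/3\rceil)\in\mathcal D\}.$$

Given an integer $1\le q\le n$ and a staircase $\mathcal S$, round $t$ uses the mask
$$\mathcal M_t=\mathcal L_{9q}\cup(\mathcal S\cap[qt]^2)^+,\qquad |\mathcal M_t|\le18qn+9|\mathcal S|.$$

Unlike a square, a staircase can pair a strong left direction with many weak right directions. The arms contain complete rows and columns, so they also supply new basis vectors.

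### 3.2 The StairCore algorithm

**Algorithm 1 (StairCore).** Start with empty left and right lists, and let $w=\min(9q,n)$. In round $t=0,1,\dots$:

1. Apply Gram–Schmidt to each list, in order, using at most $n$ vectors. Complete the results to orthogonal matrices $U^t,V^t$ by a fixed rule.
2. Transmit the entries of $(U^t)^\top G^tV^t$ indexed by $\mathcal M_t$.
3. Set the other entries to zero and rotate back. Call the result $\Pi_t(G^t)$.
4. If $t$ is even, append the columns of $G^tV^t_{:,1:w}$ to the left list. If $t$ is odd, append those of $(G^t)^\top U^t_{:,1:w}$ to the right list.

The transmitted arms determine the vectors in step 4, so every worker can reproduce the bases. The message is linear in $G^t$ and can be averaged by all-reduce.

## 4 Theory

### 4.1 Setup and assumptions

Fix *profiles* $a_1\ge\dots\ge a_n>0$ and $b_1\ge\dots\ge b_n>0$. Let $\mathcal P(a,b)$ contain all pairs of positive definite matrices with $\lambda_i(A)\le a_i$ and $\lambda_i(B)\le b_i$, where eigenvalues are in decreasing order.

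**Assumption 1 (Gradients).** For a fixed unknown $(A,B)\in\mathcal P(a,b)$, we have $G^t=A^{1/2}Z^tB^{1/2}$. The $Z^t$ are independent $n\times n$ standard Gaussian matrices.

**Definition 1 (Protocol).** A protocol with *payload* $s$ sends at most $s$ real numbers and $s$ bits per round.

- Each real number is a linear functional of the gradients seen so far.
- Each bit is an arbitrary function of those gradients.
- The transcript so far and shared randomness determine which functional or function is evaluated next.
- The output is any function of the transcript and shared randomness.

All rules are measurable and may depend on $a,b$.

For one sender, this covers PowerSGD, StructMuon and quantization. Top-$k$ sends its indices as bits and its values as linear measurements. Error feedback is covered because the memory is a sum of past gradients minus public reconstructions. Any shared optimizer state is a function of the transcript.

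Write $\bar a(j)=\sum_{i>j}a_i$, which is zero for $j\ge n$, and define $\bar b$ likewise. Let $\Lambda(s)$ be the sum of all but the $s$ largest products $a_kb_l$. Define
$$\Psi_t(q)=\Lambda(qn)+\bar a(q)\,\bar b(qt)+\bar a(qt)\,\bar b(q).$$
The first term is the error with known eigenvectors. The other two are the cost of learning them. All proofs are in Appendix A.

### 4.2 The optimal error

**Theorem 1 (Lower bound).** *Suppose Assumption 1 holds, and let $q,t\ge1$ be integers. Let $H^t$ be any matrix determined by the earlier rounds, such as zero or an error feedback memory. The round-$t$ output $\widehat\Delta^t$ of any protocol with payload $qn$ satisfies*
$$\sup_{(A,B)\in\mathcal P(a,b)}\mathbb E\|G^t+H^t-\widehat\Delta^t\|_F^2\ \ge\ 2^{-11}\,\Psi_t(156q).$$

**Theorem 2 (Upper bound).** *Let $\mathcal S$ index the $qn$ largest products $a_kb_l$, breaking ties in favor of smaller $k+l$. Then Algorithm 1 has payload $27qn$. Under Assumption 1, for every $t\ge2$,*
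$$\mathbb E\|G^t-\Pi_t(G^t)\|_F^2\le4\Psi_t(q).$$
*The choice $\mathcal S=\{(k,l)\in[n]^2:kl\le qn\}$ gives the same bound for all profiles at once, with payload $qn(27+9\ln(n/q))$.*

**Remark 1 (Use inside the optimizer).** The contraction lemma and convergence theorems of StructMuon require only that the projection be orthogonal and fixed before the gradient is sampled. They therefore remain valid for $\Pi_t$.

The bases can also be grown in the presence of a true gradient and error feedback, provided each update has at least three microsteps. After a microstep, the memory is $(I-\Pi_t)\Delta-S$, where $S$ is the transmitted residual. Its projection $-\Pi_t(S)$ is public. Hence the projected gradients of the second and third microsteps are public, and their difference cancels the true gradient. If the noise follows Assumption 1, step 4 can use this difference. Theorem 2 then bounds the noise outside $\Pi_t$, but not the omitted true gradient.

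### 4.3 Square cores

Let $\Gamma(r)=\bar a(r)\bar b(0)+\bar a(0)\bar b(r)$, and let qf denote the orthonormal factor of a thin QR factorization.

**Theorem 3 (Best square core).** *Suppose Assumption 1 holds and $1\le r\le n$.*

*(i) There is a pair $(A,B)\in\mathcal P(a,b)$ such that, for any $U,V\in\mathbb R^{n\times r}$ independent of $G^t$, with probability at least $1/3$,*
$$\min_{X,S}\|G^t-UXV^\top-S\|_F^2\ge\Gamma(12r)/32.$$
*Here $X$ is arbitrary and $S$ has at most $r^2$ nonzero entries.*

*(ii) Let $M$ be a fixed nonzero linear combination of $G^0,\dots,G^{t-1}$, with polar factor $Q$. Let $\Omega$ be an independent $n\times r$ standard Gaussian matrix. For $V=\mathrm{qf}(M^\top\Omega)$ and $U=\mathrm{qf}(QV)$,*
$$\mathbb E\|G^t-UU^\top G^tVV^\top\|_F^2\le2\Gamma(\lfloor r/3\rfloor).$$

Part (i) allows the bases to depend on $(A,B)$ and on the whole uncompressed history. Part (ii) is an idealized form of StructMuon's rule, with uncompressed momentum and Gaussian row combinations in place of sampled rows.

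### 4.4 Power-law spectra

We also treat the nuclear norm, in which gradient error enters Muon's descent inequality.

**Theorem 4 (Rates).** *Suppose Assumption 1 holds with $a_i=b_i=i^{-p}$ and $p>1$. Let $t\ge2$ and $1\le q\le c_pn$ for a sufficiently small $c_p>0$. Put $r=\lfloor\sqrt{qn}\rfloor$ and $\mu=\min\{p-\frac32,\frac{p-1}2\}$. Up to factors depending only on $p$, the smallest worst-case expected errors for $G^t$ are as follows.*

| Format | Squared Frobenius error | Nuclear error ($p>3/2$, $p\ne2$) |
|---|---|---|
| Best rank-$q$ approximation | $q^{2-2p}$ | $q^{3/2-p}$ |
| $r\times r$ core with Top-$k$ residual | $r^{1-p}$ | $r^{-\mu}$ |
| Any protocol | $q^{2-2p}t^{1-p}+r^{2-2p}\ln^p(n/q)$ | $q^{3/2-p}t^{-\mu}+r^{3/2-p}$ |

*In the second row, the bases are arbitrary but independent of $G^t$, and $2k\log_2n\le r^2$. Its upper bounds use $k=0$ and the bases of Theorem 3(ii). In the third row, the lower bounds hold at payload $qn$, and Algorithm 1 attains them at payload $O_p(qn)$.*

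**Remark 2 (Comparison).** Multiplying $q$ by a constant changes each entry only by a constant, so the rows compare equal payloads. In Frobenius norm, the first two rows cross at $q\asymp n^{1/3}$ for every $p>1$. StairCore passes even the idealized core once $q^2t\gg r$. By $t=n/q$, its error is the square of the core's error up to a logarithmic factor, and further history does not improve the order. For such $t$, the core has optimal nuclear error if $p<2$ and loses a factor $r^{(p-2)/2}$ if $p>2$.

## 5 Conclusion

For Gaussian gradients with a fixed Kronecker covariance, $\Psi_t$ describes what history can contribute to compression. The momentum supplies good bases, but a square core can waste much of their value. A staircase with full-length arms recovers that value up to constants.

Our constants are not optimized, and we report no experiments. StairCore is analyzed in exact arithmetic, needs a payload of order at least $n$, and may store two full bases. The polynomial gains in Theorem 4 also require $p>1$, whereas Fong et al. (2026) measure exponents below one for output-gradient spectra in GPT-2. For $a_i=b_i=i^{-p}$ with fixed $p<1$ and $q\ll n$, Theorem 1 instead shows that every protocol loses a constant fraction of the energy.

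## A Appendix

### A.1 Preliminaries and auxiliary lemmas

Write $\tau_s(Y)=\sum_{j>s}\sigma_j(Y)^2$ for the squared error of the best rank-$s$ approximation. Write $\omega(\mathcal D)=\sum_{(k,l)\notin\mathcal D}a_kb_l$ for the weight omitted by $\mathcal D$. For $Y=A^{1/2}ZB^{1/2}$, Wick's formula gives
$$\mathbb E\operatorname{tr}[(YY^\top)^2]=(\operatorname{tr}A)^2\operatorname{tr}(B^2)+\operatorname{tr}(A^2)(\operatorname{tr}B)^2+\operatorname{tr}(A^2)\operatorname{tr}(B^2).\tag{1}$$

The first lemma adds a union bound to the classical Gaussian conditioning argument.

**Lemma 1 (Measurements and bits).** *Let $\xi$ be a standard Gaussian vector, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $FF^\top$, padded with zeros. Suppose a deterministic protocol outputs $\hat y$ after at most $K$ adaptive linear measurements of $\xi$ and $L$ arbitrary bits. Then, with probability at least $3/4$,*
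$$\|F\xi-\hat y\|^2\ge\tfrac12\sum_{j>K+2L+4}\lambda_j.$$

*Proof.* Put $\ell=K+2L+4$ and $\tau=\sum_{j>\ell}\lambda_j$, and assume $\tau>0$. For $z\in\{0,1\}^L$, let $\hat y_z$ be the output when the bits are read from $z$. The true output is always one of these.

Fix $z$. By induction on the measurements, $\xi$ is conditionally Gaussian with covariance $I-P$, where $P$ projects onto the measured directions. Since $P$ has rank at most $K$, the $j$th eigenvalue of $F(I-P)F^\top$ is at least $\lambda_{K+j}$.

A Gaussian vector $y$ with any mean and covariance eigenvalues $\nu_j$ satisfies $\mathbb Ee^{-\theta\|y\|^2}\le\prod_j(1+2\theta\nu_j)^{-1/2}$. Take $\theta=1/(2\lambda_\ell)$ and use $1+x\ge e^{x/2}$ on $[0,1]$. This gives
$$\mathbb Ee^{-\theta\|F\xi-\hat y_z\|^2}\le\prod_{j>K}(1+\lambda_j/\lambda_\ell)^{-1/2}\le2^{-L-2}e^{-\theta\tau/2}.$$
By Markov's inequality, $\|F\xi-\hat y_z\|^2<\tau/2$ has probability at most $2^{-L-2}$. Sum over $z$. ∎

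**Lemma 2 (Singular value tails).** *Let $Y=A^{1/2}ZB^{1/2}$, possibly rectangular, where $A,B\succeq0$ have spectra $a,b$. Then*
$$\mathbb E\tau_{2s}(Y)\le\bar a(s)\bar b(s)\quad(s\ge0),\qquad \mathbb E\tau_s(Y)\ge\tfrac12\bar a(12s)\bar b(12s)\quad(s\ge1).$$

*Proof.* We may take $A,B$ diagonal and discard zero rows and columns. Zeroing the first $s$ rows and columns changes $Y$ by a matrix of rank at most $2s$, which proves the first bound.

For the second, put $d=12s$ and assume both tails are positive. Split the rows into residue classes modulo $d$. By monotonicity, each class has $a$-mass at least $\bar a(d)/d$. Draw one row from each class with probability proportional to $a_i$, and draw columns in the same way, all independently of $Z$. The selected submatrix $Z'$ is a $d\times d$ standard Gaussian matrix. For every $X$ of rank at most $s$,
$$\sum_{i,j}a_ib_j(Z-X)_{ij}^2\ge\frac{\bar a(d)\bar b(d)}{d^2}\,\mathbb E[\tau_s(Z')\mid Z].$$
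The minimum of the left side is $\tau_s(Y)$. Finally, Cauchy–Schwarz and (1) give
$$\mathbb E\tau_s(Z')\ge d^2-\big(s\,\mathbb E\operatorname{tr}[(Z'Z'^\top)^2]\big)^{1/2}\ge d^2-\sqrt{3sd^3}=d^2/2.\qquad∎$$

**Lemma 3 (Range finder; Halko et al., 2011).** *If $P$ projects onto the span of at least $\min(3k,n)$ independent $N(0,A)$ vectors, then $\mathbb E\operatorname{tr}((I-P)A)\le2\sum_{i>k}\lambda_i(A)$.*

*Proof.* The cases $k=0$ and $3k\ge n$ are immediate. Otherwise, write $A^{1/2}=\operatorname{diag}(\Sigma_1,\Sigma_2)$ in an eigenbasis, with $\Sigma_1$ of size $k$. Write $3k$ samples as $A^{1/2}\Omega$, and split the rows of $\Omega$ accordingly into $\Omega_1,\Omega_2$. Approximating the first $k$ columns of $A^{1/2}$ by $A^{1/2}\Omega\Omega_1^\dagger$ gives
$$\|(I-P)A^{1/2}\|_F^2\le\|\Sigma_2\|_F^2+\|\Sigma_2\Omega_2\Omega_1^\dagger\|_F^2.$$
The last term has mean $\|\Sigma_2\|_F^2\,\mathbb E\|\Omega_1^\dagger\|_F^2$. The inverse Wishart mean gives $\mathbb E\|\Omega_1^\dagger\|_F^2=k/(2k-1)\le1$. ∎

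### A.2 Proof of Theorem 1

Let $\rho$ be the supremum in the theorem. We condition on the shared randomness whenever we apply Lemma 1.

*Step 1: known covariance.* Take $A=\operatorname{diag}(a)$ and $B=\operatorname{diag}(b)$. Condition on the earlier rounds, which fixes $H^t$. Lemma 1 with $\xi=\operatorname{vec}Z^t$ and $K=L=qn$ gives
$$\rho\ge\tfrac38\Lambda(7qn).\tag{2}$$
This step permits any side information independent of $G^t$.

*Step 2: a hidden right factor.* Keep $A=\operatorname{diag}(a)$. Draw an $n\times n$ standard Gaussian matrix $W$ and set $B=W\operatorname{diag}(b)W^\top/(16n)$. The gradients can be realized as
$$G^s=\frac{Y^sW^\top}{4\sqrt n},\qquad Y^s=\operatorname{diag}(a)^{1/2}Z^s\operatorname{diag}(b)^{1/2}.$$
We have $\mathbb E\|W\|_{2\to2}\le2\sqrt n$ (Davidson & Szarek, 2001). Thus the event $\mathcal E=\{\|W\|_{2\to2}\le4\sqrt n\}$ has probability at least $1/2$. On $\mathcal E$, almost surely $(A,B)\in\mathcal P(a,b)$.

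*Step 3: repeating the last round.* Run rounds $0,\dots,t-1$ once. From that state, run round $t$ separately on $2t$ independent copies $Y_1,\dots,Y_{2t}$ of $Y^t$. Let $\widehat\Delta_j$ be the outputs and $e_j$ their squared errors. Given $W$, each copy is a valid run, so $\mathbb E[1_{\mathcal E}e_j]\le\rho$.

Let $Y\in\mathbb R^{tn\times n}$ stack the matrices $(Y_j-Y_{j+t})/\sqrt2$ for $j\le t$. The common term $H^t$ cancels in these differences. Hence the stack of $(\widehat\Delta_j-\widehat\Delta_{j+t})/\sqrt2$ estimates $YW^\top/(4\sqrt n)$ with squared error at most $\sum_{j\le2t}e_j$.

Now condition on all the matrices $Y^s$ and $Y_j$. The whole experiment uses at most $3tqn$ bits and $3tqn$ adaptive measurements, and each measurement is linear in $W$. The map $W\mapsto YW^\top/(4\sqrt n)$ has squared singular values $\sigma_i(Y)^2/(16n)$, each repeated $n$ times. Since $9tqn+4\le13tqn$, Lemma 1 gives
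$$\sum_je_j\ge\tau_{13qt}(Y)/32$$
with conditional probability at least $3/4$. This event and $\mathcal E$ hold together with conditional probability at least $1/4$.

The left covariance of $Y$ has each eigenvalue $a_i$ repeated $t$ times. Lemma 2 therefore yields
$$2t\rho\ge\frac{\mathbb E\tau_{13qt}(Y)}{128}\ge\frac{t\,\bar a(156q)\,\bar b(156qt)}{256}.$$
Transposing the construction gives the same bound with $a$ and $b$ exchanged. Together with (2), we obtain $\Psi_t(156q)\le(\frac83+1024)\rho\le2^{11}\rho$. ∎

### A.3 Proof of Theorem 2

**Lemma 4 (Learned staircases).** *Let $t\ge2$ and $R=qt$. Let $\mathcal D=\mathcal L_j\cup\mathcal S'$, where $j\le R$ and $\mathcal S'\subseteq[R]^2$ is a staircase. The entries of $(U^t)^\top G^tV^t$ outside $\mathcal D^+$ have expected sum of squares at most $4\omega(\mathcal D)$.*

*Proof.* In an even round $s$, factor $B^{1/2}V^s_{:,1:w}=OT$, where $O$ has orthonormal columns and $T$ is upper triangular with positive diagonal. The appended block is $A^{1/2}(Z^sO)T$. Given the past, $Z^sO$ is standard Gaussian, and $T$ does not affect Gram–Schmidt. Odd rounds are symmetric.

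Thus $U^t$ and $V^t$ are built from two independent sequences of independent $N(0,A)$ and $N(0,B)$ vectors. Each sequence has length at least $w\lfloor t/2\rfloor\ge\min(3R,n)$. Both are independent of $G^t$.

Let $u_i,v_i$ be the basis vectors, and put
$$x_k=\sum_{\lceil i/3\rceil=k}\mathbb E\,u_i^\top Au_i,\qquad y_l=\sum_{\lceil i/3\rceil=l}\mathbb E\,v_i^\top Bv_i.$$
By independence, the quantity to bound equals $\sum_{(k,l)\notin\mathcal D}x_ky_l$. Lemma 3 gives $\sum_{k>m}x_k\le2\bar a(m)$ for every $m\le R$, and likewise for $y$.

For fixed $l$, the set $\{k:(k,l)\notin\mathcal D\}$ is empty or equals $\{k>m\}$ for some $m\le R$. Replacing $x$ by $2a$ therefore cannot decrease the sum. The same argument in the other index replaces $y$ by $2b$. ∎

Take $\mathcal D=\mathcal L_q\cup(\mathcal S\cap[R]^2)$, so that $\mathcal D^+\subseteq\mathcal M_t$. A pair outside $\mathcal D$ either lies outside $\mathcal S$, or has one coordinate above $R$ and the other above $q$. Therefore
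$$\omega(\mathcal D)\le\omega(\mathcal S)+\bar a(q)\bar b(R)+\bar a(R)\bar b(q).\tag{3}$$
The first choice of $\mathcal S$ is a staircase with $\omega(\mathcal S)=\Lambda(qn)$, which proves the bound.

A staircase containing $(k,l)$ has at least $kl$ elements, so the second choice contains the first. Its size is at most $\sum_{k\le n}\min(n,qn/k)\le qn(1+\ln(n/q))$. ∎

### A.4 Proof of Theorem 3

*(i)* Assume $r\le n/2$, since otherwise $\Gamma(12r)=0$. By the Schur–Horn theorem, there are symmetric matrices $A,B$ with spectra $a,b$ and constant diagonals. Condition on $U,V$. Each column $g_j$ of $G^t$ has law $N(0,\bar b(0)A/n)$.

Put $m=\lfloor2r^2/n\rfloor\le r$. Every admissible $S$ has at least $n/2$ columns with at most $m$ nonzero entries. In such a column, the squared error is at least
$$\delta_j=\min_{|J|=m}\operatorname{dist}^2\big(g_j,\ \operatorname{range}U+\mathbb R^J\big).$$

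This minimum is the error of a protocol that names $J$ and then makes at most $2r$ linear measurements. With $x=r/n$, we have
$$\log_2\binom nm\le2rx\log_2\frac e{2x^2}\le3r.$$
Lemma 1 with $K=2r$ and $L=3r$ shows that $\delta_j\ge\delta:=\bar a(12r)\bar b(0)/(2n)$ with probability at least $3/4$.

The expected number of columns with $\delta_j<\delta$ is at most $n/4$. By Markov's inequality, this number is below $3n/8$ with probability at least $1/3$. On that event, every $X$ and admissible $S$ incur squared error at least $n\delta/8=\bar a(12r)\bar b(0)/16$. Using rows gives the other term of $\Gamma(12r)$. Choose the larger term.

*(ii)* The matrix $M$ is distributed as a nonzero multiple of $A^{1/2}ZB^{1/2}$. Conditioning on $\Omega$ shows that $\operatorname{range}(M^\top\Omega)$ is distributed as the span of $r$ independent $N(0,B)$ vectors.

For the left basis, use the polar identity $QM^\top=MQ^\top$. It gives $\operatorname{range}U=\operatorname{range}(MQ^\top\Omega)$. Since $Q$ is orthogonal, $Q^\top\Omega$ is standard Gaussian and independent of $M$. Thus $\operatorname{range}U$ is distributed as the span of $r$ independent $N(0,A)$ vectors.

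With $P_U=UU^\top$ and $P_V=VV^\top$, the residual is the orthogonal sum
$$(I-P_U)G^t+P_UG^t(I-P_V).\tag{4}$$
Its expected squared norm is at most $\mathbb E\operatorname{tr}((I-P_U)A)\operatorname{tr}B+\operatorname{tr}A\,\mathbb E\operatorname{tr}((I-P_V)B)$. Apply Lemma 3. ∎

### A.5 Proof of Theorem 4

Constants in this section depend only on $p$. Put $j_+=\max(j,1)$. Then $\bar a(j)\lesssim j_+^{1-p}$, with a matching lower bound for $j\le n/2$.

#### A.5.1 Frobenius norm

The first row follows from Lemma 2, and the second from Theorem 3. For the third, we evaluate $\Psi_t$.

For $\sqrt n\le N\le n^2/16$, let $\mathcal H_N=\{(k,l)\in[n]^2:kl\le N\}$. A row with $2N/n\le k\le\min(N,n)$ has $\asymp N/k$ entries in $\mathcal H_N$ and omitted weight $\asymp N^{1-p}/k$. All other rows together contribute $O(N)$ entries and $O(N^{1-p})$ omitted weight. Summing gives
$$|\mathcal H_N|\asymp N\ln(n^2/N),\qquad\Lambda(|\mathcal H_N|)=\omega(\mathcal H_N)\asymp N^{1-p}\ln(n^2/N).$$
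Take $N$ to be a small or a large constant multiple of $qn/\ln(n/q)$. For small $c_p$, both choices are admissible and their sizes bracket $qn$. Hence $\Lambda(qn)\asymp(qn)^{1-p}\ln^p(n/q)$, and the same holds for $\Lambda(156qn)$.

The history terms of $\Psi_t(q)$ are $O((q^2t)^{1-p})$. Those of $\Psi_t(156q)$ have this order when $312qt\le n$. For larger $t$, we have $(q^2t)^{1-p}\lesssim(qn)^{1-p}$, which the first term absorbs. Theorems 1 and 2 complete the row.

#### A.5.2 Nuclear norm: lower bounds

Let $T$ clip singular values at $h>0$. This is the Frobenius projection onto a spectral norm ball, so
$$\|TG-T\widehat G\|_F^2\le\langle TG-T\widehat G,\,G-\widehat G\rangle\le2h\|G-\widehat G\|_*.$$
Also $\|G-TG\|_F^2\le\operatorname{tr}[(GG^\top)^2]/h^2$. Therefore
$$\|G-T\widehat G\|_F^2\le4h\|G-\widehat G\|_*+2\operatorname{tr}[(GG^\top)^2]/h^2.\tag{5}$$

For $I\le J$, restrict to the smaller profiles $a'_i=\max(i,I)^{-p}$ and $b'_j=\max(j,J)^{-p}$. Put $\phi=(IJ)^{1-p}$. On this subclass, (1) gives $\mathbb E\operatorname{tr}[(GG^\top)^2]\lesssim\phi^2/I$.

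Suppose the clipped output has worst-case squared Frobenius error $\gtrsim\phi$ on the subclass, uniformly in $h$. Take $h$ to be a large constant multiple of $\sqrt{\phi/I}$. Then (5) gives worst-case nuclear error
$$\gtrsim\sqrt{\phi I}=I^{1-p/2}J^{(1-p)/2}.\tag{6}$$

We apply this to each format.

- **Rank $q$.** Clipping preserves rank. Lemma 2 verifies the hypothesis for $I=J=q$, which gives $q^{3/2-p}$.
- **Protocols, payload term.** Clipping an output gives another protocol. A staircase with at most $m^2$ elements omits every pair with both coordinates above $m$. Hence $\Lambda(m^2)\ge\bar a(m)\bar b(m)$ for any profiles. With $m=25r$, inequality (2) verifies the hypothesis for $I=J=r$, which gives $r^{3/2-p}$.
- **Protocols, history term.** If $312qt\le n$, Theorem 1 verifies the hypothesis for $(I,J)=(q,qt)$ and $(qt,qt)$. The larger resulting bound is $q^{3/2-p}t^{-\mu}$. If $312qt>n$, this term is $O(r^{3/2-p})$, because $\mu\ge(p-3/2)/2$.
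- **Cores.** Given its bases, a core with Top-$k$ uses at most $2r^2$ measurements and $r^2$ bits. Step 1 of Appendix A.2 applies with $\Lambda(8qn)$, so (6) again gives $r^{3/2-p}$. Theorem 3(i) and $\|\cdot\|_*\ge\|\cdot\|_F$ give $r^{(1-p)/2}$. The larger bound is $r^{-\mu}$.

#### A.5.3 Nuclear norm: upper bounds

Let $\mathcal J=\{0,1,2,4,8,\dots\}$. Grouping singular values dyadically, and applying Cauchy–Schwarz and Jensen, gives for any random residual $E$
$$\mathbb E\|E\|_*\lesssim\sum_{j\in\mathcal J}\big(j_+\,\mathbb E\tau_{14j}(E)\big)^{1/2}.\tag{7}$$
For $1\le u\le v$, we also have
$$\sum_{j\in\mathcal J}\big(j_+\max(u,j)^{1-p}\max(v,j)^{1-p}\big)^{1/2}\lesssim u^{3/2-p}(v/u)^{-\mu}.\tag{8}$$
Indeed, the terms grow geometrically below $u$ and decay geometrically above $v$. Between these values they scale as $j^{1-p/2}$, which is geometric because $p\ne2$. The terms near $u$ or $v$ therefore dominate.

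*Rank $q$.* For the truncated SVD, Lemma 2 gives $\mathbb E\tau_{2j}(E)\lesssim\max(q,j)^{2-2p}$. Use (7) and (8) with $u=v=q$.

*Cores.* Given $U$, the matrix $(I-P_U)G^t$ has left covariance $(I-P_U)A(I-P_U)$. Its eigenvalue tail after $j$ is at most $\min\{\bar a(j),\operatorname{tr}((I-P_U)A)\}$. Lemmas 2 and 3 give
$$\mathbb E\tau_{2j}((I-P_U)G^t)\lesssim\max(r,j)^{1-p}j_+^{1-p}.$$
The same holds for $G^t(I-P_V)$. Use (4), (7) and (8) with $(u,v)=(1,r)$.

*StairCore.* Put $\gamma=(p-3/2)/(p-1)\in(0,1)$ and choose the staircase
$$\mathcal S=\{(k,l)\in[n]^2:\min(k,l)^\gamma\max(k,l)\le r^{1+\gamma}\}.$$
Its size is at most $2\sum_{k\le r}r(r/k)^\gamma=O_p(r^2)$. Summing first over the larger coordinate gives
$$\omega(\mathcal L_j\cup\mathcal S)\lesssim\sum_{k>j}k^{-p}\max\{k,r(r/k)^\gamma\}^{1-p}\lesssim\begin{cases}r^{5/2-2p}j_+^{-1/2},&j\le r,\\ j^{2-2p},&j>r.\end{cases}\tag{9}$$

Let $E=G^t-\Pi_t(G^t)$ and $R=qt$. For $j\le R$, zero the first $3j$ rows and columns of $E$ in the learned bases. This is a change of rank at most $6j$. Lemma 4 and the argument for (3), with arms of width $\max(q,j)$, give
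$$\mathbb E\tau_{6j}(E)\le4\omega(\mathcal L_j\cup\mathcal S)+8\,\bar a(\max(q,j))\,\bar a(R).$$

For $j>R$, the matrix $\Pi_t(G^t)$ has rank at most $18q+3R\le12j$. Hence $\mathbb E\tau_{14j}(E)\le\mathbb E\tau_{2j}(G^t)\le\bar a(j)^2$.

Insert these bounds in (7). The terms from (9) sum to $O(r^{3/2-p})$. By (8) with $(u,v)=(q,R)$, the remaining terms sum to $O(q^{3/2-p}t^{-\mu})$. ∎
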